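\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\bxi}{{\bm{\xi}}}

\title{Graph Neural Networks: A Short Proof of the Convergence Rate
for Estimating Network Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence rate that Wang, Gu and Otsu
(2024) obtained for the graph neural network estimator of network heterogeneity.
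One exponential moment bound controls the population and empirical errors
together, and the covering number it requires comes from a nearest-point
argument. Talagrand's inequality, local Rademacher complexities, chaining and VC
theory are not used. The proof recovers the theorem in full. It also removes one
curvature assumption and one term of the bound, and allows smaller exponents.
\end{abstract}

\noindent{\small\textbf{Keywords:} Graph neural networks, dependency graph,
symmetrization, covering number.}

\noindent{\small\textbf{JEL Classification:} C13, C14, C45}

\section{Introduction}

A household's decision to borrow may depend on its own circumstances, on those
of its friends, and on those of their friends. Graph neural networks (GNNs)
estimate such relationships nonparametrically. To use the estimates as a first
stage in causal inference, one needs to know how fast they converge, in a setting
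where the observations are dependent.

\citet[Theorem 3]{WGO}, henceforth WGO, provide such a rate. They follow the
treatment of feedforward networks in \citet{FLM} and apply the localization
theory of \citet{BBM}, which rests on Talagrand's inequality. They build a
sub-root function and bound its fixed point through contraction, a comparison of
population and empirical balls, and Dudley's integral. The entropy is then bounded
by a pseudo-dimension, and the pseudo-dimension by the VC bounds for programs in
\citet{AB}. A second localization handles the empirical norm. The approximation
step combines a theorem in \citet{Poggio} with an extension of the target to a
larger cube.

We are not aware of another proof of this theorem. The closest later study is
\citet{CDKS}, who also treat dependence by graph coloring. They bound the expected
least squares risk of linear graph convolutions followed by a ReLU network, with
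all weights in $[-1,1]$. The WGO estimator has nonlinear message passing and
unbounded weights, so it falls outside that result, and its function class cannot
be covered by placing a finite grid on the parameters. \citet{DBS} bound the VC
dimension of GNNs with Pfaffian activations.

The contribution of this paper is a direct proof, based on two observations.
First, subtracting a small quadratic term from the loss yields a single supremum
that dominates both the population and the empirical error. Its exponential moment
is bounded using $\cosh x\le e^{x^2/2}$. Second, each cell of a grid on the
\emph{fitted values} can be represented by the parameter nearest to a fixed point.
This parameter solves a Lagrange system, so covering the class reduces to counting
solutions of equations. Beyond calculus and elementary probability, we quote only
the classical theorems of Sard, B\'ezout--Khovanskii and Jackson. None of them
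concerns statistics or neural networks, and all three already underlie the results
that WGO quote.

The individual devices have precedents. Quadratic offsets as a substitute for
localization appear in \citet{Wegkamp}, \citet{LRS} and \citet{ZH}, and
\citet{LR} and \citet{KRV} symmetrize their exponential moments. Averaging
exponential moments over sets of independent observations is due to
\citet{Hoeffding} and \citet{Janson}. Counting cells by counting solutions goes
back to \citet{Warren} and, for sigmoid networks, to \citet{KM}. The distance from
a generic point is a standard tool of Morse theory \citep{Milnor}, and \citet{ZK}
obtain covering numbers by slicing with a generic grid. The approximation by
difference quotients is the argument of \citet{Mhaskar}, reproduced here for
completeness.

Section~\ref{sec:gnn} recalls the model and the estimator.
Section~\ref{sec:theory} states the theorem and compares it with the original, and
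Section~\ref{sec:conclusion} concludes. The complete proof is in the appendix.

Throughout, $[n]=\{1,\dots,n\}$, smooth means infinitely differentiable, and
``null'' and ``almost every'' refer to Lebesgue measure. The constant $C$ may
change between occurrences. It depends only on quantities declared fixed, and never
on $n$, the confidence level $\rho$ or the distribution of the data. We write
$u\lesssim v$ for $u\le Cv$, and $u\asymp v$ for $u\lesssim v\lesssim u$.

\section{Graph neural networks}\label{sec:gnn}

This section describes the setting of WGO, largely in their notation.

\subsection{Network heterogeneity}

Node $i\in[n]$ has an outcome $y_i$, covariates $\bm x_i\in[-1,1]^d$ and a set of
neighbors $\cN(i)$. For vectors $\bm h_j$ attached to the nodes, let
$\overline{\bm h}_{\cN(i)}$ be their average over $\cN(i)$, taken to be $\bm 0$
when $\cN(i)$ is empty. The target is the scalar $\bm h_{*i}^{(L)}$ produced by
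\begin{equation}\label{eq:target}
\bm h_{*i}^{(0)}=\bm x_i,\qquad
\bm h_{*i}^{(l)}=\bm f_*^{(l)}\Big(\bm h_{*i}^{(l-1)},
\overline{\bm h}_{*\cN(i)}^{(l-1)}\Big)\in\R^{d_{h*}^{(l)}},\quad l\in[L],
\end{equation}
where $d_{h*}^{(0)}=d$, $d_{h*}^{(L)}=1$, and the maps $\bm f_*^{(l)}$ minimize the
expected value of a loss $\ell(y_i,\bm h_{*i}^{(L)})$. Put
$d_{h*}=\max_{0\le l\le L}d_{h*}^{(l)}$.

The local network $\bxi_i$ is the tree of depth $L$ with root $i$ in which the
children of each copy of a node are copies of its neighbors, and each vertex
carries its covariates. The target is a function of this tree, denoted
$z_*(\bxi_i)$. Let $\Xi$ be the set of possible local networks.

\subsection{GNN estimator}

Given an activation $\sigma$, applied coordinatewise, and positive integer widths
$d_h^{(l)}$, set $\bm h_i^{(0)}=\bm x_i$ and
\[
\bm h_i^{(l)}=\sigma\Big(\bm A^{(l)}\bm h_i^{(l-1)}
+\bm A_{\cN}^{(l)}\overline{\bm h}_{\cN(i)}^{(l-1)}+\bm b^{(l)}\Big)\in\R^{d_h^{(l)}},
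\qquad z_\bt(\bxi_i)=\bm a\cdot\bm h_i^{(L)}+b.
\]
The vector $\bt\in\R^W$ lists all weights and intercepts. For a fixed $\bar z$, the
estimator is any
\[
\hat\bt\in\mathop{\arg\min}_{\bt\in\Theta}\sum_{i=1}^n\ell\big(y_i,z_\bt(\bxi_i)\big),
\qquad
\Theta=\Big\{\bt\in\R^W:\sup_{\Xi}|z_\bt|\le\bar z\Big\}.
\]

\section{Theoretical property}\label{sec:theory}

Let $\cW_\eta^{\beta,\infty}$ be the set of functions on a cube $[-1,1]^p$ whose
weak derivatives of orders $0,\dots,\beta$ have $L^\infty$ norms summing to at
most $\eta$. We use continuous versions, which for $\beta\ge1$ are
$\eta$-Lipschitz in the maximum norm. Write $X_i=(y_i,\bxi_i)$,
$Pf=\E f(X_1)$ and $P_nf=n^{-1}\sum_if(X_i)$. When $f$ involves $\hat\bt$, the
integral $Pf$ holds $\hat\bt$ fixed, as in WGO.

\subsection{Assumption I}

\begin{enumerate}
\item Each coordinate of $\bm f_*^{(l)}$ lies in $\cW_\eta^{\beta,\infty}$ on
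$[-1,1]^{2d_{h*}^{(l-1)}}$. Its absolute value is at most $1$ if $l<L$, and at
most $M\le\bar z$ if $l=L$. The positive integers $\beta,L,d_{h*}$ and the
positive numbers $\eta,M$ are fixed.
\item The function $\sigma$ is smooth and is not a polynomial. A fixed program
computes it in a bounded number of steps, each of which is an arithmetic
operation, a jump conditioned on a comparison, or an exponential.
\item For fixed $c_1,c_2,c_\ell>0$, the map $\ell(y,\cdot)$ is $c_\ell$-Lipschitz
on $[-\bar z,\bar z]$ for every possible outcome $y$, and every $\bt\in\Theta$
satisfies
\[
c_1P(z_\bt-z_*)^2\le P\big[\ell(y,z_\bt)-\ell(y,z_*)\big]\le c_2P(z_\bt-z_*)^2.
\]
\item The $X_i$ have a common distribution, which may vary with $n$. Almost
surely $\max_i|\cN(i)|\le c_n$, for a non-random $c_n\ge1$.
\end{enumerate}

These conditions are those of WGO, except that we omit their condition (3.2) and
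relax $\bar z>1.1M$ to $\bar z\ge M$. Set $\kappa=2$ if the program in
Assumption~I~2 uses an exponential, and $\kappa=1$ otherwise. Dependence enters
through the following notion.

\begin{defn}[Proper cover]
A proper cover is a non-random partition of $[n]$ into nonempty sets
$\cC_1,\dots,\cC_J$ such that, for each $j$, the observations
$(X_i)_{i\in\cC_j}$ are mutually independent.\footnote{WGO define the edges of
their dependency graph pairwise, but they take each $\cC_j$ to be an i.i.d.\
sample, and their theorem requires this reading. For example, let the outcomes be
the $n=2^t-1$ nonempty products of $t$ independent fair signs, with no links,
$\bm x_i=\bm0$, squared loss and $\bar z\ge1$. The outcomes are pairwise
independent and $z_*=0$, yet the fitted value is $1$ with probability $1/(n+1)$.
For large $n$ this violates the bound with $J=1$ and $\rho=2\log n$.}
\end{defn}

\subsection{Rate of convergence}

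\begin{thm}\label{thm:main}
Let Assumption I hold and let $\{\cC_j\}_{j\in[J]}$ be a proper cover. Fix
$k\ge\kappa\min\{L+1,3\}$ and $s\ge\kappa(L-1)$, and put
\[
a_n=\frac{(c_n)^s}{n}\sum_{j=1}^J\big(1+\log|\cC_j|\big).
\]
Suppose that $d_h^{(l)}\asymp a_n^{-d_{h*}/(\beta+kd_{h*})}$ for all $l\in[L]$.
Then, for every $\rho>0$, with probability at least $1-e^{-\rho}$ every minimizer
$\hat\bt$ satisfies
\[
P(z_{\hat\bt}-z_*)^2+P_n(z_{\hat\bt}-z_*)^2
\le C\Big(a_n^{\beta/(\beta+kd_{h*})}+\frac{J\rho}{n}\Big).
\]
\end{thm}

Both assertions of Theorem 3 in WGO follow by taking a smallest proper cover and
their values of $(k,s)$. The table shows that these values are admissible in every
case, and the widths are then exactly the ones they prescribe.

\begin{center}
\begin{tabular}{llcc}
\toprule
Activation & Layers & $(k,s)$ in WGO & Smallest $(k,s)$ allowed here\\
\midrule
without exponentials & $L=1$ & $(2,1)$ & $(2,0)$\\
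 & $L\ge2$ & $(4,L)$ & $(3,L-1)$\\
with exponentials & $L=1$ & $(4,1)$ & $(4,0)$\\
 & $L\ge2$ & $(6,2L-1)$ & $(6,2L-2)$\\
\bottomrule
\end{tabular}
\end{center}

The original bound has an additional term $J\log J/n$, and its empirical version
has failure probability $2e^{-\rho}$. The omitted condition (3.2) asks that the
risk grow quadratically away from the best network in $\Theta$. It forces the best
fitted function in a nonconvex class to be unique, so it is useful to do without
it.

\section{Conclusion}\label{sec:conclusion}

The convergence rate of the GNN estimator follows from one symmetrization, one
count of Lagrange points, and polynomial approximation. With exponential
activations, the exponent $k$ is doubled by the factor $2^{Q(Q-1)/2}$ in
Lemma~\ref{lem:khov}. We do not claim that the resulting rate is optimal, and a
sharper count of solutions would improve it with no other change to the proof.

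\appendix
\section*{Appendix}

\section{Supporting lemmas}

The first three lemmas are the classical results that we use without proof.

\begin{lem}[\citealp{Sard}]\label{lem:sard}
For a smooth map from an open subset of $\R^p$ to $\R^m$, almost every point of
$\R^m$ is a regular value, meaning that the derivative has rank $m$ at each of its
preimages.
\end{lem}

\begin{lem}[{\citealp[\S3.12, Corollary 5]{Khov}}]\label{lem:khov}
Consider $N$ equations in $w_1,\dots,w_N$, each given by a real polynomial of
degree at most $D$ in $w_1,\dots,w_N,e^{w_1},\dots,e^{w_Q}$, where $0\le Q\le N$.
At most $2^{Q(Q-1)/2}D^N(1+ND)^Q$ real solutions have a nonsingular Jacobian.
\end{lem}

The case $Q=0$ is B\'ezout's inequality. See \citet[Theorem 1.1]{LN} for a
self-contained treatment.

\begin{lem}[{Jackson's theorem; \citealp[\S5.3]{Timan}}]\label{lem:jackson}
Let $f\in\cW_\eta^{\beta,\infty}$ on $[-1,1]^p$ and let $r\ge1$ be an integer.
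Some polynomial of degree less than $r$ in each variable is uniformly within
$C_{p,\beta}\,\eta\,r^{-\beta}$ of $f$.
\end{lem}

The next lemma turns a count of solutions into a covering bound.

\begin{lem}\label{lem:cover}
Let $F:\R^W\to\R^m$ be smooth. For $I\subseteq[m]$, write $F_I=(F_i)_{i\in I}$ and
define a map from $\R^W\times\R^I$ to itself by
\[
\Phi_I(\bt,\bm\lambda)=\Big(\bt+\sum_{i\in I}\lambda_i\nabla F_i(\bt),\;F_I(\bt)\Big).
\]
Suppose that, whenever $|I|\le W$, almost every point has at most $B$ preimages
under $\Phi_I$. Then for any $\delta>0$, the set $F(\R^W)\cap[-\bar z,\bar z]^m$ is
covered by at most $B\,\big(1+m(2\bar z/\delta+3)\big)^W$ closed balls of radius
$\delta$ in the maximum norm.
\end{lem}

\begin{proof}
Choose $(\bm p,\bm u)\in\R^W\times\R^m$ so that, for every grid point
$\bm t\in\bm u+\delta\mathbb Z^m$ and every $I$, the subvector $\bm t_I$ is a
regular value of $F_I$ and, if $|I|\le W$, the point $(\bm p,\bm t_I)$ has at most
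$B$ preimages under $\Phi_I$. By Lemma~\ref{lem:sard} and the hypothesis, this
excludes only countably many null sets.

A given point of $F(\R^W)\cap[-\bar z,\bar z]^m$ lies in a closed cell $G$ of the
grid. Let $\bt$ be a point of the nonempty closed set $F^{-1}(G)$ nearest to
$\bm p$ in Euclidean distance. Then $F(\bt)$ is within $\delta$ of the given point,
so it is enough to count the possible $\bt$.

Let $I$ be the set of $i$ for which $F_i(\bt)$ equals an endpoint $t_i$ of the
$i$th side of $G$. By regularity, the gradients $\nabla F_i(\bt)$, $i\in I$, are
linearly independent, and so $|I|\le W$. The other constraints are slack. Hence
the Lagrange multiplier rule gives $\Phi_I(\bt,\bm\lambda)=(\bm p,\bm t_I)$ for
some $\bm\lambda$. Since $|t_i|\le\bar z+\delta$, the set $\{(i,t_i):i\in I\}$
consists of at most $W$ pairs from a list of at most $m(2\bar z/\delta+3)$. Each
such set leaves at most $B$ possibilities for $\bt$.
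\end{proof}

The last lemma follows \citet{Mhaskar}, with a final rescaling to preserve the
range.

\begin{lem}\label{lem:shallow}
Let $f\in\cW_\eta^{\beta,\infty}$ on $[-1,1]^p$ satisfy $|f|\le R$, where $R>0$.
For each integer $r\ge1$, some linear combination $g$ of $r^p$ functions
$\bm x\mapsto\sigma(\bm w\cdot\bm x+b)$ satisfies $|g|\le R$ and
$|g-f|\le4C_{p,\beta}\,\eta\,r^{-\beta}$ on the cube.
\end{lem}

\begin{proof}
As $\sigma$ is not a polynomial, $\sigma^{(pr)}$ has no zero on some interval. By
Rolle's theorem, each lower derivative has finitely many zeros there. Pick $b$ at
which none of them vanishes. For $\bm\nu\in\{0,\dots,r-1\}^p$,
\[
\partial_{\bm w}^{\bm\nu}\,\sigma(\bm w\cdot\bm x+b)\big|_{\bm w=\bm0}
=\sigma^{(|\bm\nu|)}(b)\,\bm x^{\bm\nu}.
\]
The left side is the limit, uniformly on the cube, of forward difference quotients
with step $h\to0$. For each $h$, all these quotients are combinations of the same
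$r^p$ functions $\sigma(h\bm\mu\cdot\bm x+b)$, $\bm\mu\in\{0,\dots,r-1\}^p$. Such
combinations therefore approach the polynomial of Lemma~\ref{lem:jackson}, and one
of them is within $\epsilon=2C_{p,\beta}\,\eta\,r^{-\beta}$ of $f$. Multiplying it
by $R/(R+\epsilon)$ brings its values into $[-R,R]$ and moves them by at most
$\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Write $d_h=\min_ld_h^{(l)}$, so that $d_h^{(l)}\asymp d_h$ for every $l$. Each
supremum over $\Theta$ below is of a continuous function of $\bt$. It can thus be
taken over a countable dense subset and is measurable.

\subsection{Step 1: main decomposition}

Fix a non-random $\bt_0\in\Theta$, to be chosen in Step 3. With the constants
$\alpha=c_1/8$, $K=c_\ell+c_1\bar z$ and $\gamma=\alpha/K^2$, define
\[
\Delta_\bt=z_\bt-z_{\bt_0},\qquad
g_\bt=\ell(y,z_\bt)-\ell(y,z_{\bt_0}),\qquad
\psi_\bt=\gamma\big(g_\bt-2\alpha\Delta_\bt^2\big).
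\]
The loss is Lipschitz, $|\Delta_\bt|\le2\bar z$ and $\psi_{\bt_0}=0$. Hence, for
$\bt,\bt'\in\Theta$,
\begin{equation}\label{eq:lip}
|\psi_\bt-\psi_{\bt'}|\le\gamma K|z_\bt-z_{\bt'}|,\qquad
\psi_\bt^2\le\gamma^2K^2\Delta_\bt^2=\gamma\alpha\Delta_\bt^2.
\end{equation}
Define the estimation and approximation errors, both nonnegative, by
\[
T_1=\sup_{\bt\in\Theta}\big\{P(\psi_\bt-\psi_\bt^2)-P_n(\psi_\bt+\psi_\bt^2)\big\},
\qquad T_2=\sup_\Xi\,(z_{\bt_0}-z_*)^2.
\]
Assumption I 3 and the inequality $(z_\bt-z_*)^2\ge\Delta_\bt^2/2-T_2$ give
$Pg_\bt\ge4\alpha P\Delta_\bt^2-(c_1+c_2)T_2$. Also $P_ng_{\hat\bt}\le0$, because
$\hat\bt$ is a minimizer. So \eqref{eq:lip} yields
\begin{align*}
T_1/\gamma
&\ge Pg_{\hat\bt}-3\alpha P\Delta_{\hat\bt}^2-P_ng_{\hat\bt}+\alpha P_n\Delta_{\hat\bt}^2\\
&\ge\alpha(P+P_n)\Delta_{\hat\bt}^2-(c_1+c_2)T_2.
\end{align*}
Since $(z_{\hat\bt}-z_*)^2\le2\Delta_{\hat\bt}^2+2T_2$, we obtain
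\begin{equation}\label{eq:decomp}
(P+P_n)(z_{\hat\bt}-z_*)^2\le C(T_1+T_2).
\end{equation}

\subsection{Step 2: bound the estimation error $T_1$}

\subsubsection*{Cover the fitted values}

We claim that for any $m$ local networks $\bxi^1,\dots,\bxi^m\in\Xi$ with at most
$c_n$ children per vertex, some $\Theta'\subseteq\Theta$ satisfies
\begin{equation}\label{eq:net}
\log|\Theta'|\le C(c_n)^sd_h^k(1+\log m),\qquad
\sup_{\bt\in\Theta}\,\min_{\bt'\in\Theta'}\,\max_{i\in[m]}
|z_\bt(\bxi^i)-z_{\bt'}(\bxi^i)|\le\frac2m.
\end{equation}
Let $F_i(\bt)=z_\bt(\bxi^i)$ for $\bt\in\R^W$. Computing $F_i$ applies $\sigma$
only at vertices of depth less than $L$, and so at most
$q=L(c_n)^{L-1}\sum_ld_h^{(l)}$ times. As $W\lesssim d_h^{\min\{L,2\}}$, we have
$W\le(Wq)^\kappa\lesssim(c_n)^sd_h^k$. It therefore suffices to verify the
hypothesis of Lemma~\ref{lem:cover} with
\begin{equation}\label{eq:B}
\log B\le C(Wq)^\kappa.
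\end{equation}
Indeed, we then take $\delta=1/m$ and, for each ball that meets $F(\Theta)$, place
in $\Theta'$ one element of $\Theta$ that is mapped into that ball.

Fix $I$ with $|I|\le W$, and call each of the at most $Wq$ applications of $\sigma$
in $F_I$ a neuron. The argument of a neuron has degree at most two in $\bt$ and
the outputs of the previous layer. By the chain rule, $\Phi_I$ is a polynomial map
of degree at most $2L+2$ in $\bt$, $\bm\lambda$ and the values of $\sigma$ and
$\sigma'$ at the neurons.

Suppose first that the program for $\sigma$ has no jumps, as for the sigmoid and
tanh. Differentiating it line by line gives a program for $\sigma'$ with the same
denominators and exponentials. At each neuron, introduce an unknown for its
argument and one for each line of the two programs. Give each new unknown its
defining equation, writing a division $w=w'/w''$ as $ww''=w'$. Together with
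$\Phi_I=\bm v$, for a given $\bm v$, these equations form a square system as in
Lemma~\ref{lem:khov}. It has $N\le CWq$ and $D=2L+2$, and $Q=0$ if $\kappa=1$. In
the order of computation, the Jacobian of the defining equations with respect to
the new unknowns is triangular, with ones or nonzero denominators on the diagonal.
Eliminating this block leaves the Jacobian of $\Phi_I$. Hence each preimage of a
regular value $\bm v$ extends to a nonsingular solution, and
Lemmas~\ref{lem:sard} and~\ref{lem:khov} give \eqref{eq:B}.

A program with jumps has a bounded number of execution paths, so there are at most
$e^{CWq}$ ways $\pi$ of assigning a path to each neuron. Following the assigned
paths regardless of the comparisons defines maps $F_I^\pi$ and $\Phi_I^\pi$. They
are smooth on the open set where no denominator vanishes, and the preceding count
applies to $\Phi_I^\pi$ on that set. Every $\bt$ satisfies $F_I(\bt)=F_I^\pi(\bt)$
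for some $\pi$. Now for any smooth $f$, the set $\{f=0,\nabla f\ne\bm0\}$ is a
hypersurface and so is null. Applying this to all the differences $F_i-F_i^\pi$
shows that, for $\bt$ outside a null set $Z$, we have
$\Phi_I(\bt,\cdot)=\Phi_I^\pi(\bt,\cdot)$ for some $\pi$. The smooth map $\Phi_I$
sends the null set $Z\times\R^I$ to a null set. Thus
$\Phi_I^{-1}(\bm v)\subseteq\bigcup_\pi(\Phi_I^\pi)^{-1}(\bm v)$ for almost every
$\bm v$. Summing over $\pi$ proves \eqref{eq:B}, and with it \eqref{eq:net}.

\subsubsection*{Bound the exponential moment}

We have $nT_1\le\sum_jS_j$, where
\[
S_j=\sup_{\bt\in\Theta}\sum_{i\in\cC_j}
\big\{P(\psi_\bt-\psi_\bt^2)-\psi_\bt(X_i)-\psi_\bt(X_i)^2\big\}.
\]
Let $(X_i')_{i\in\cC_j}$ be an independent copy of $(X_i)_{i\in\cC_j}$, and let
$\varepsilon_i$ be independent fair signs, independent of both. By Jensen's
inequality, replacing $P$ with evaluation at $X_i'$ can only increase
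$\E e^{S_j}$. Exchanging $X_i$ and $X_i'$ whenever $\varepsilon_i=-1$ preserves
the joint distribution. Therefore
\[
\E e^{S_j}\le\E\sup_{\bt\in\Theta}\exp\sum_{i\in\cC_j}
\Big\{\varepsilon_i\big(\psi_\bt(X_i')-\psi_\bt(X_i)\big)
-\psi_\bt(X_i')^2-\psi_\bt(X_i)^2\Big\}.
\]
Condition on these $m=2|\cC_j|$ observations and take $\Theta'$ from
\eqref{eq:net}. By \eqref{eq:lip} and the boundedness of $\psi_\bt$, moving $\bt$
to its representative in $\Theta'$ changes the sum by at most $C$. For fixed $\bt$,
the exponential has mean at most one over the signs, because
\[
\cosh(u-v)\le e^{(u-v)^2/2}\le e^{u^2+v^2}.
\]
Bounding the maximum over $\Theta'$ by the sum gives $\E e^{S_j}\le e^{H_j}$, where
$H_j=C(c_n)^sd_h^k(1+\log|\cC_j|)$.

Whatever the dependence between the sets $\cC_j$, convexity now gives
\[
\E\exp\Big(\frac1J\sum_{j=1}^J(S_j-H_j)\Big)\le\frac1J\sum_{j=1}^J\E e^{S_j-H_j}\le1.
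\]
By Markov's inequality, with probability at least $1-e^{-\rho}$,
\begin{equation}\label{eq:T1}
T_1\le\frac1n\sum_{j=1}^JH_j+\frac{J\rho}n=Ca_nd_h^k+\frac{J\rho}n.
\end{equation}

\subsection{Step 3: bound the approximation error $T_2$}

We choose $\bt_0\in\Theta$ so that
\begin{equation}\label{eq:T2}
T_2\le Cd_h^{-\beta/d_{h*}}.
\end{equation}
If $d_h<d_{h*}$, then $\bt_0=\bm0$ will do. Otherwise, apply
Lemma~\ref{lem:shallow} with $r=\lfloor(d_h/d_{h*})^{1/(2d_{h*})}\rfloor$ to each
coordinate of $\bm f_*^{(l)}$, taking $R=1$ for $l<L$ and $R=M$ for $l=L$. Each
layer uses at most $d_{h*}r^{2d_{h*}}\le d_h$ units. After padding with zeros to
width $d_h^{(l)}$, we obtain maps
\[
\bm g^{(l)}(\bm u,\bm v)=\bm B_l\,\sigma(\bm U_l\bm u+\bm V_l\bm v+\bm b_l)
\]
that are uniformly within $Cr^{-\beta}$ of $\bm f_*^{(l)}$ and obey the same range
bounds. With $\bm B_0$ the identity, define $\bt_0$ by
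\[
\bm A^{(l)}=\bm U_l\bm B_{l-1},\quad\bm A_{\cN}^{(l)}=\bm V_l\bm B_{l-1},\quad
\bm b^{(l)}=\bm b_l,\quad\bm a=\bm B_L^{\top},\quad b=0.
\]
Linear maps commute with neighbor averages, including the empty average. So the
vectors $\bm B_l\bm h_i^{(l)}$ follow the recursion \eqref{eq:target} with
$\bm g^{(l)}$ in place of $\bm f_*^{(l)}$. In particular, all arguments stay in the
unit cubes and $|z_{\bt_0}|\le M$, which shows that $\bt_0\in\Theta$.

Let $e_l$ be the supremum of $\|\bm B_l\bm h_i^{(l)}-\bm h_{*i}^{(l)}\|_\infty$
over all networks and nodes. Averaging does not increase this error and
$\bm f_*^{(l)}$ is $\eta$-Lipschitz, so $e_l\le\eta e_{l-1}+Cr^{-\beta}$, with
$e_0=0$. Hence $T_2\le e_L^2\le Cr^{-2\beta}$, which gives \eqref{eq:T2}.

\subsection{Step 4: combine the bounds}

By \eqref{eq:decomp}, \eqref{eq:T1} and \eqref{eq:T2}, with probability at least
$1-e^{-\rho}$,
\[
(P+P_n)(z_{\hat\bt}-z_*)^2\le C\Big(a_nd_h^k+d_h^{-\beta/d_{h*}}+\frac{J\rho}n\Big).
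\]
For $d_h\asymp a_n^{-d_{h*}/(\beta+kd_{h*})}$, the first two terms are both of
order $a_n^{\beta/(\beta+kd_{h*})}$. \qed

\end{document}
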